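# Best Possible Minimax Risk Bounds for Location-Parameter Classification from Any Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best possible bound in terms of Lévy concentration is found for the minimax risk of classifying among $n$ equally spaced translates of a continuous distribution from $k$ i.i.d. observations, for all $n$ and $k$. Allaart obtained this bound for $k=1$ and for $n=k=2$, and left the other cases open. The single-observation inequality is itself strengthened in two ways. Closed forms are given for two hypotheses and every even $k$, and for the best bound independent of $n$. Distributions with atoms are also treated.

## 1 Introduction

A sample $X_1,\dots,X_k$ is drawn from a distribution known to be one of $\mu_1,\dots,\mu_n$, and one of the hypotheses

$$H_i:\ \text{the sample comes from }\mu_i,\qquad i=1,\dots,n,$$

must be selected. A rule is judged by the largest of its $n$ error probabilities, and the infimum of this quantity is the minimax risk. In the location-parameter problem, $\mu_i$ is a fixed distribution $\mu$ shifted by $(i-1)d$.

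For instance, a transmitter may send one of $n$ equally spaced signal levels $k$ times through additive noise. Suppose the noise falls with probability $\lambda$ in some window as wide as the spacing. One would like to know what reliability this guarantees, and how many repetitions are needed.

Let $\lambda$ be the Lévy $d$-concentration of a continuous $\mu$. Allaart [1, Theorem 3.1] proved that for $k=1$ the minimax risk is at most

$$1-\Big[\sum_{j=0}^{n-1}(1-\lambda)^j\Big]^{-1}. \tag{1}$$

This settled a conjecture of Hill and Tong [3], who had treated $n=2$, and had obtained the same bound for all $n$ with the smaller tail concentration in place of $\lambda$. For several observations, [1] gives a sharp bound in terms of tail concentration, but that concentration vanishes when the support of $\mu$ is unbounded in both directions. For Lévy concentration, [1, Theorem 5.3] solves the case $n=k=2$, and the problem for general $n$ and $k$ is left open.

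The main result of this paper, Theorem 3.1, solves that problem. The worst distributions belong to a one-parameter family of two-sided geometric laws, and the sharp constant is the maximum over this parameter of the value of a finite linear program. The theorem gives more than (1) even when $k=1$. It replaces $\lambda$ by a larger concentration, which is the largest one for which (1) can hold for all $n$. It also gives a strictly smaller, attained bound whenever $\mu$ has mass on both sides of the window.

The second main result, Theorem 5.1, evaluates the limit of the sharp constant as $n\to\infty$ for every $k$. This gives the exact number of observations needed to guarantee a prescribed risk regardless of $n$. The constant is also found in closed form for $n=2$ and every even $k$. For general finite $n$ and $k\ge2$, no closed form for the maximizing parameter is claimed.

The paper is arranged as follows. Section 2 fixes the notation and defines the constants. Section 3 proves the main theorem and its single-observation corollaries. Section 4 deals with atoms and unequal spacing, and Section 5 contains the explicit bounds for multiple observations.

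## 2 Notation and basic tools

Throughout, $n\ge2$, $k\ge1$, $d>0$, and $0^0=1$. All sets are Borel, and $\mu$ is a probability measure on $\mathbb R$. Unless stated otherwise,

$$\mu_i(E)=\mu(E-(i-1)d),\qquad i=1,\dots,n.$$

A decision rule is a partition $(A_i)_{i=1}^n$ of $\mathbb R^k$. Its $i$-th risk is $1-\mu_i^k(A_i)$, where $\mu_i^k$ is the product measure. The minimax risk is $1-C^*_{n,k}(\vec\mu)$, where

$$C^*_{n,k}(\vec\mu)=\sup\Big\{\min_{1\le i\le n}\mu_i^k(A_i): (A_i)_{i=1}^n\text{ is a partition of }\mathbb R^k\Big\}.$$

A *randomized* rule may also use a variable $U$ that is uniform on $(0,1)$ and independent of the sample. As in [1] and [3], the following convexity theorem makes randomization unnecessary for atomless measures.

**Proposition 2.1** [Dvoretzky, Wald and Wolfowitz [2]]. *If $\nu_1,\dots,\nu_n$ are atomless probability measures on a measurable space, then the set of vectors $(\nu_1(A_1),\dots,\nu_n(A_n))$, where $(A_i)_{i=1}^n$ runs through the measurable partitions, is compact and convex.*

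**Definition 2.2** *A* tile *is a set $A\subset\mathbb R$ whose translates $A+jd$, $j\in\mathbb Z$, partition $\mathbb R$.*

*(i) The* Lévy concentration *and the* tile concentration *of $\mu$ are*

$$\lambda(\mu,d)=\sup_x\mu((x,x+d)),\qquad \Lambda(\mu,d)=\sup\{\mu(A):A\text{ is a tile}\}.$$

*(ii) For $0<\lambda\le1$ and $0\le r\le1-\lambda$, the measure $\mu$ has* type $(r,\lambda)$ *if some tile $A$ satisfies*

$$\mu(A)=\lambda,\qquad \mu\Big(\bigcup_{j<0}(A+jd)\Big)=r.$$

A measure generally has many types. The basic tile is $(\gamma,\gamma+d]$, for which $r=\mu((-\infty,\gamma])$. In particular, $\Lambda(\mu,d)\ge\lambda(\mu,d)>0$.

**Lemma 2.3** *Every $\mu$ has type $(r,\Lambda(\mu,d))$ for some $r$.*

**Proof:** For $E\subset(0,d]$ put $\nu_j(E)=\mu(E+jd)$. Let $\nu=\sum_j\nu_j$ and $h_j=d\nu_j/d\nu$, with versions chosen so that $h_j\ge0$ and $\sum_jh_j=1$ everywhere. The tiles are exactly the sets $A=\bigcup_j(E_j+jd)$, where $(E_j)_{j\in\mathbb Z}$ partitions $(0,d]$. For such a set, $\mu(A)=\sum_j\int_{E_j}h_j\,d\nu$. This is maximized by assigning each $x$ to the least index maximizing $h_j(x)$. Hence

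$$\Lambda(\mu,d)=\int\max_jh_j\,d\nu, \tag{2}$$

and the supremum is attained. □

**Example 2.4** Let $d=1$, and let $\mu$ be uniform on the tile $\bigcup_{j=0}^{N-1}(2j+j/N,\,2j+(j+1)/N]$. Then $\lambda(\mu,1)=1/N$, while $\Lambda(\mu,1)=1$.

The bounds below are built from the binomial probabilities $b_j(x)=\binom kjx^j(1-x)^{k-j}$. Whenever $r$ and $\lambda$ are given, $p$ denotes $r+\lambda$.

**Definition 2.5** *For $0<\lambda\le1$, $0\le r\le1-\lambda$ and $u,v\ge0$, let*

$$M(u,v)=M_{k,r,\lambda}(u,v)=\sum_{j=0}^k\min\{u\,b_j(p),\,v\,b_j(r)\}.$$

*With $w$ ranging over the probability vectors in $\mathbb R^n$, define*

$$\varepsilon_{n,k}(r,\lambda)=\max_w\sum_{i=1}^{n-1}M(w_i,w_{i+1}),\qquad \varepsilon_{n,k}(\lambda)=\max_{0\le r\le1-\lambda}\varepsilon_{n,k}(r,\lambda).$$

The first maximum is the value of a linear program. It is continuous in $(r,\lambda)$, so the second maximum exists. Two ratios in $[0,1)$ will also be needed:

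$$\sigma=\frac rp,\qquad \tau=\frac{1-p}{1-r}.$$

## 3 Atomless distributions

The following theorem is the central result of the paper.

**Theorem 3.1** *Let $\mu$ be atomless. If $\mu$ has type $(r,\lambda)$, then*

$$C^*_{n,k}(\vec\mu)\ge1-\varepsilon_{n,k}(r,\lambda). \tag{3}$$

*Moreover,*

$$C^*_{n,k}(\vec\mu)\ge1-\varepsilon_{n,k}(\Lambda(\mu,d))\ge1-\varepsilon_{n,k}(\lambda(\mu,d)). \tag{4}$$

*The bound (3) is attained for all $n,k,d,r$ and $\lambda$. For all $n,k,d$ and $\lambda\in(0,1]$, equality holds throughout (4) for some atomless $\mu$ with $\Lambda(\mu,d)=\lambda(\mu,d)=\lambda$.*

**Corollary 3.2** *Let*

$$S_m=1+\sum_{j=1}^{m-1}\sigma^j+\sum_{j=1}^{n-m}\tau^j,\qquad S=\max_{1\le m\le n}S_m.$$

*If $\mu$ is atomless and has type $(r,\lambda)$, then*

$$C^*_{n,1}(\vec\mu)\ \ge\ \frac1S\ \ge\ \Big[\sum_{j=0}^{n-1}(1-\lambda)^j\Big]^{-1}. \tag{5}$$

*The first bound is attained for all $n,d,r$ and $\lambda$. The second inequality is strict unless $r=0$ or $r=1-\lambda$.*

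**Proof:** Fix $m$ with $S_m=S$. Summing the geometric series gives

$$\lambda S=1-r\sigma^{m-1}-(1-p)\tau^{n-m}. \tag{6}$$

For the first inequality and its sharpness, it suffices to show that $\varepsilon_{n,1}(r,\lambda)=1-1/S$. Here

$$M(u,v)=\min\{up,vr\}+\min\{u(1-p),v(1-r)\},$$

so $M(\sigma v,v)=\sigma v$ and $M(u,\tau u)=\tau u$. Take $w_i=\sigma^{m-i}/S$ for $i\le m$, and $w_i=\tau^{i-m}/S$ for $i\ge m$. Then $\sum_iM(w_i,w_{i+1})=1-w_m=1-1/S$.

In the other direction, bounding each minimum by a convex combination of its arguments gives

$$M(u,v)\le u(1-x)+v\sigma x\quad(0\le x\le p),$$

$$M(u,v)\le u\tau y+v(1-y)\quad(0\le y\le1-r).$$

For arbitrary $w$, apply the first bound to $M(w_i,w_{i+1})$ when $i<m$, and the second when $m\le i<n$, with

$$x_i=\frac1S\sum_{j=0}^{i-1}\sigma^j,\qquad y_i=\frac1S\sum_{j=0}^{n-1-i}\tau^j .$$

These values are in the required ranges. If $m>1$, the largest $x_i$ is $p(1-\sigma^{m-1})/(\lambda S)$. By (6), this is at most $p$ exactly when $\tau^{n-m+1}\le\sigma^{m-1}$, that is, when $S_{m-1}\le S_m$. If $m<n$, the largest $y_i$ is $(1-r)(1-\tau^{n-m})/(\lambda S)$. This is at most $1-r$ exactly when $\sigma^m\le\tau^{n-m}$, that is, when $S_{m+1}\le S_m$. In the sum of the resulting bounds, every $w_i$ has coefficient $1-1/S$. Thus $\varepsilon_{n,1}(r,\lambda)=1-1/S$.

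If $r=0$ or $r=1-\lambda$, then $\{\sigma,\tau\}=\{0,1-\lambda\}$, and the second inequality in (5) is an equality. Otherwise put $q=1-\lambda$ and $z=r/q\in(0,1)$. Bernoulli's inequality gives

$$\sigma^{-1}=1+\frac{\lambda}{zq}<\Big(1+\frac\lambda q\Big)^{1/z}=q^{-1/z}.$$

So $\sigma^z>q$, and similarly $\tau^{1-z}>q$. By (6) and the arithmetic-geometric mean inequality,

$$1-\lambda S=q\{z\sigma^{m-1}+(1-z)\tau^{n-m}\}\ge q\,\sigma^{z(m-1)}\tau^{(1-z)(n-m)}>q^n.$$

Hence $S<\sum_{j=0}^{n-1}q^j$. □

**Remark 3.3** For an interval of maximal mass, the outer inequality in (5) is Theorem 3.1 of [1]. Symmetric unimodal distributions, for which one can take $r=(1-\lambda)/2$, were treated by Hill and Tong [3].

**Corollary 3.4** *If $\mu$ is atomless and $\Lambda=\Lambda(\mu,d)$, then*

$$C^*_{n,1}(\vec\mu)\ge\Big[\sum_{j=0}^{n-1}(1-\Lambda)^j\Big]^{-1}\qquad\text{for all }n.$$

*For every such $\mu$, this statement becomes false if $\Lambda$ is replaced by any number in $(\Lambda,1]$.*

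**Proof:** The inequality follows from Lemma 2.3 and (5). Its right-hand side tends to $\Lambda$, so for the last assertion it is enough to show that $\limsup_nC^*_{n,1}(\vec\mu)\le\Lambda$.

Use the notation of Lemma 2.3, and fix $J\in\mathbb N$. Exactly $n+2J$ blocks of $n$ consecutive integers meet $[-J,J]$, and each integer lies in $n$ blocks. So by (2), every partition $(A_i)$ of $\mathbb R$ satisfies

$$\sum_{i=1}^n\mu_i(A_i)\le\sum_{l\in\mathbb Z}\int\max_{l-n<j\le l}h_j\,d\nu\le(n+2J)\Lambda+n\sum_{|j|>J}\int h_j\,d\nu .$$

Divide by $n$, let $n\to\infty$, and then let $J\to\infty$. □

**Example 3.5** Suppose an interval of length $d$ has the maximal mass $1/2$, with mass $1/6$ to its left. Then $\sigma=1/4$ and $\tau=2/5$. For $n=2,3,4$, the bounds $1/S$ are $0.714$, $0.606$ and $0.552$, against $0.667$, $0.571$ and $0.533$ in [1]. For the measure of Example 2.4, Corollary 3.4 gives the exact value $1$, whereas the bound in [1] tends to $1/n$ as $N\to\infty$.

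The proof of Theorem 3.1 rests on two lemmas, neither of which requires atomless measures. Let $N_x$ be binomial with parameters $k$ and $x$, independent of $U$. For $0\le t\le k+1$, put

$$\alpha(t)=\operatorname{Prob}(N_r+U>t),\qquad\beta(t)=\operatorname{Prob}(N_p+U\le t).$$

Both functions are continuous in $(t,r,p)$. As $t$ grows, $\alpha$ is nonincreasing from $1$ to $0$, and $\beta$ is nondecreasing from $0$ to $1$. A *threshold sequence* is a sequence

$$k+1=t_0\ge t_1\ge\dots\ge t_n=0.$$

**Lemma 3.6** *With the minimum taken over all threshold sequences,*

$$\varepsilon_{n,k}(r,\lambda)=\min_{(t_i)}\ \max_{1\le i\le n}\{\alpha(t_{i-1})+\beta(t_i)\}. \tag{7}$$

*Consequently, $\varepsilon_{n,k}(\lambda)$ is nonincreasing in $\lambda$.*

**Proof:** Both sides of (7) are continuous in $(r,p)$, so assume $0<r<p<1$. Write $\varepsilon=\varepsilon_{n,k}(r,\lambda)$.

For every $t$ we have $M(u,v)\le u\beta(t)+v\alpha(t)$. Since $\alpha(t_0)=\beta(t_n)=0$,

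$$\sum_{i=1}^{n-1}M(w_i,w_{i+1})\le\sum_{i=1}^nw_i\{\alpha(t_{i-1})+\beta(t_i)\}.$$

This proves "$\le$" in (7).

Conversely, for functions $\phi_1,\dots,\phi_{n-1}:\{0,\dots,k\}\to[0,1]$, set

$$\alpha_i=\sum_j\phi_i(j)b_j(r),\qquad\beta_i=\sum_j(1-\phi_i(j))b_j(p),\qquad\alpha_0=\beta_n=0.$$

The function

$$\Phi(w,\phi)=\sum_{i=1}^nw_i(\alpha_{i-1}+\beta_i)=\sum_{i=1}^{n-1}(w_i\beta_i+w_{i+1}\alpha_i)$$

is affine in each argument, and both arguments range over polytopes. Minimizing over each $\phi_i(j)$ separately gives $\min_\phi\Phi(w,\phi)=\sum_iM(w_i,w_{i+1})$. By von Neumann's minimax theorem, $\min_\phi\max_w\Phi=\max_w\min_\phi\Phi=\varepsilon$. So some $\phi$ satisfies $\alpha_{i-1}+\beta_i\le\varepsilon$ for all $i$.

For $1\le i<n$, choose $s_i$ with $\alpha(s_i)=\alpha_i$. The ratio $b_j(p)/b_j(r)$ increases in $j$, so the Neyman–Pearson lemma gives $\beta(s_i)\le\beta_i$. With $s_0=k+1$ and $s_n=0$, it follows that $\alpha(s_{i-1})+\beta(s_i)\le\varepsilon$ for all $i$.

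It remains to make the thresholds monotone. Put $t_i=\min\{s_0,\dots,s_i\}$. Given $i\ge1$, choose $l\le i-1$ with $t_{i-1}=s_l$. Then $t_i\le s_{l+1}$, and hence

$$\alpha(t_{i-1})+\beta(t_i)\le\alpha(s_l)+\beta(s_{l+1})\le\varepsilon.$$

This proves (7).

Finally, increasing $\lambda$ with $r$ fixed leaves $\alpha$ unchanged and does not increase $\beta$. It also shrinks the range of $r$. This gives the monotonicity. □

**Lemma 3.7** *Let $\mu_1,\dots,\mu_n$ be any probability measures, and let $D_1\subset\dots\subset D_{n-1}$ satisfy*

$$\mu_i(D_i)\ge p,\qquad\mu_{i+1}(D_i)\le r,\qquad i=1,\dots,n-1. \tag{8}$$

*Let $Y_i$ be the number of observations in $D_i$, and let $(t_i)$ be a threshold sequence. Accept $H_i$ for the first $i<n$ with $Y_i+U>t_i$, and accept $H_n$ if there is no such $i$. Then the $i$-th risk is at most $\alpha(t_{i-1})+\beta(t_i)$.*

**Proof:** Suppose $H_i$ is true. If an index $l<i$ is accepted, then

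$$Y_{i-1}+U\ge Y_l+U>t_l\ge t_{i-1}.$$

Since $Y_{i-1}$ is binomial with success probability at most $r$, this has probability at most $\alpha(t_{i-1})$. If an index $l>i$ is accepted, then $Y_i+U\le t_i$. Since $Y_i$ is binomial with success probability at least $p$, this has probability at most $\beta(t_i)$. □

**Proof of Theorem 3.1** Let $A$ be a tile as in Definition 2.2(ii), and put

$$D_i=\bigcup_{j<i}(A+jd). \tag{9}$$

These sets increase with $i$ and satisfy (8) with equality. Lemmas 3.6 and 3.7 give a randomized rule whose risks are all at most $\varepsilon_{n,k}(r,\lambda)$.

For each value of $U$, this rule is a partition of $\mathbb R^k$, and only finitely many partitions occur. Its vector of success probabilities is therefore a convex combination of those of nonrandomized rules. The measures $\mu_i^k$ are atomless, so by Proposition 2.1 a single partition has the same vector. This proves (3). Inequality (4) follows from (3), Lemma 2.3 and the monotonicity in Lemma 3.6.

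The next example gives equality in (3). If $r$ is chosen to maximize $\varepsilon_{n,k}(r,\lambda)$, it also gives equality throughout (4). □

**Example 3.8** Given $r$ and $\lambda$, let $\mu$ have the density $f$ whose value on $(jd,(j+1)d]$ is

$$\frac\lambda d\,\sigma^{-j}\quad(j\le0),\qquad\frac\lambda d\,\tau^j\quad(j\ge0).$$

The masses of $(-\infty,0]$, $(0,d]$ and $(d,\infty)$ are $r$, $\lambda$ and $1-p$, so $\mu$ has type $(r,\lambda)$. Every tile has Lebesgue measure $d$, and $f\le\lambda/d$. Hence $\Lambda(\mu,d)=\lambda(\mu,d)=\lambda$.

Let $f_i$ and $f_i^{(k)}$ be the densities of $\mu_i$ and $\mu_i^k$. Then $f_{i+1}=\sigma f_i$ on $(-\infty,id]$, and $f_i=\tau f_{i+1}$ on $(id,\infty)$. So there are probability densities $f^-$ and $f^+$ on these two half-lines with

$$f_i=pf^-+(1-p)f^+,\qquad f_{i+1}=rf^-+(1-r)f^+.$$

Split $\mathbb R^k$ into $2^k$ parts according to which coordinates are at most $id$. On a part with $j$ such coordinates, $f_i^{(k)}$ and $f_{i+1}^{(k)}$ are $p^j(1-p)^{k-j}$ and $r^j(1-r)^{k-j}$ times the same probability density. Therefore

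$$\int\min\{uf_i^{(k)},vf_{i+1}^{(k)}\}=M(u,v).$$

Let $w$ be a probability vector, and put $z_i=w_if_i^{(k)}$. Any rule, randomized or not, has $w$-average risk at least

$$\int\Big(\sum_{i=1}^nz_i-\max_iz_i\Big)\ \ge\ \sum_{i=1}^{n-1}\int\min\{z_i,z_{i+1}\}\ =\ \sum_{i=1}^{n-1}M(w_i,w_{i+1}).$$

The inequality holds pointwise: if $z_m$ is largest, bound the $i$-th minimum by $z_i$ for $i<m$ and by $z_{i+1}$ for $i\ge m$. Maximizing over $w$ shows that some risk is at least $\varepsilon_{n,k}(r,\lambda)$. □

**Remark 3.9** The symmetric member of this family is Example 5.4 of [1], and the case $r=0$ is a step-function version of the exponential Example 5.2 there. The rule of Lemma 3.7 is a chain of randomized sign tests, and related ideas are classical. Monotone multiple decision rules go back to Karlin and Rubin [5]. Huber [4] obtained minimax interval estimates of location from tests between two shifts. Zeytinoglu and Mintz [9] used monotone rules for a bounded location parameter under zero-one loss.

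## 4 General distributions

When $\mu$ has atoms, (4) can fail [1, Example 4.1]. Randomization restores it, as was shown for $k=1$ and Lévy concentration in [1, Theorem 4.3].

**Theorem 4.1** *Let $\mu$ be any probability measure of type $(r,\lambda)$. There is a randomized rule with all risks at most $\varepsilon_{n,k}(r,\lambda)$. In particular, the randomized minimax risk is at most $\varepsilon_{n,k}(\Lambda(\mu,d))$. Both bounds are attained.*

*If the tile giving the type is a half-open interval, the bound $\varepsilon_{n,k}(r,\lambda)$ also holds for $\mu_i(E)=\mu(E-\theta_i)$ whenever $\theta_{i+1}-\theta_i\ge d$ for all $i$.*

**Proof:** Apply Lemmas 3.6 and 3.7 to the sets (9), and then use Lemma 2.3. Example 3.8 gives sharpness. For the last statement, take the half-lines $D_i=\theta_i+\bigcup_{j\le0}(A+jd)$. They increase with $i$, and $D_i-\theta_{i+1}\subset\bigcup_{j<0}(A+jd)$, so (8) holds. □

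**Remark 4.2** The rule depends on $\mu$ only through $A$, $r$ and $\lambda$. Complete knowledge of $\mu$ therefore does not improve the worst-case guarantee.

For the best bound independent of $n$, randomization is not needed. Define

$$e_k(\lambda)=\max_{0\le r\le1-\lambda}M_{k,r,\lambda}(1,1).$$

**Theorem 4.3** *If $\mu$ is any probability measure with $\Lambda(\mu,d)\ge\lambda>0$, then*

$$C^*_{n,k}(\vec\mu)\ge1-e_k(\lambda). \tag{10}$$

*Furthermore,*

$$\frac{n-1}{n}\,e_k(\lambda)\le\varepsilon_{n,k}(\lambda)\le e_k(\lambda). \tag{11}$$

*Hence (10) is the best bound independent of $n$, even among atomless measures with $\lambda(\mu,d)=\lambda$.*

**Proof:** Since $b_j(p)/b_j(r)$ increases in $j$,

$$M(1,1)=\min_{t\in\{0,1,\dots,k+1\}}\{\alpha(t)+\beta(t)\},$$

with the cases $r=0$ and $p=1$ following by continuity. As in Lemma 3.6, this shows that $e_k$ is nonincreasing. So in (10) we may take $\lambda=\Lambda(\mu,d)$, with $r$ from Lemma 2.3.

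Let $t_1=\dots=t_{n-1}=t$ be a minimizing integer. Then $Y_i+U>t$ is equivalent to $Y_i\ge t$. The rule of Lemma 3.7 for the sets (9) is thus nonrandomized, and its risks are at most $M(1,1)$. This proves (10).

For any $r$, the same choice of thresholds in (7) gives the upper bound in (11). The lower bound follows from $w=(1/n,\dots,1/n)$. The last assertion follows from (11) and the sharpness of (4). □

## 5 Explicit bounds for multiple observations

Clearly $e_1(\lambda)=1-\lambda$ and $e_k(1)=0$. In this section, $k\ge2$ and $0<\lambda<1$.

The number $1-M(1,1)$ is the total variation distance between two binomial laws. Lower estimates for such distances between products have been given by Reyzin [7] and Kontorovich [6], among others. Evaluating (10) requires the exact minimum over $r$.

**Theorem 5.1** *Let $m=\lfloor k/2\rfloor$, and let $r_*$ be the unique solution in $(0,1-\lambda)$ of $b_m(r)=b_m(r+\lambda)$. The maximum defining $e_k(\lambda)$ is attained at $r_*$, and*

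$$\lim_{n\to\infty}\varepsilon_{n,k}(\lambda)=e_k(\lambda)=1-\sum_{j>m}\{b_j(r_*+\lambda)-b_j(r_*)\}. \tag{12}$$

*If $k=2m$, then $r_*=(1-\lambda)/2$ and*

$$e_{2m}(\lambda)=\frac{2m}{4^m}\binom{2m}{m}\int_\lambda^1(1-s^2)^{m-1}\,ds. \tag{13}$$

Some notation is needed for the proof. For $1\le j\le k-1$ and $0<s<1$, the ratio $b_j(x+s)/b_j(x)$ decreases from $\infty$ to $0$ on $0<x<1-s$, with negative derivative. It therefore equals $1$ at a unique point $x_j(s)$, which is smooth in $s$ by the implicit function theorem. The ratio increases in $j$, and at $x=(1-s)/2$ it is at most $1$ if $j\le k/2$. Hence

$$x_1(s)<\dots<x_{k-1}(s),\qquad x_m(s)\le\frac{1-s}{2}. \tag{14}$$

Put $g_j(s)=b_j(x_j(s))=b_j(x_j(s)+s)$.

**Lemma 5.2** *For $1\le j\le m$, the ratio $g_j/g_m$ is nonincreasing on $(0,1)$.*

**Proof:** Write $\theta=j/k$, $x=x_j(s)$, $y=x+s$ and $H=-g_j'/g_j$. Since $\theta$ is the mode of $b_j$, we have $x<\theta<y$. Differentiating $\log g_j=\log b_j(x)=\log b_j(y)$ in $s$ gives

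$$-x'=\frac Hk\,\frac{x(1-x)}{\theta-x},\qquad y'=\frac Hk\,\frac{y(1-y)}{y-\theta}.$$

Since $y'-x'=1$, adding these equations yields

$$1=\frac{Hs}{k}\Big(\frac{\theta(1-\theta)}{(y-\theta)(\theta-x)}-1\Big).$$

Equivalently,

$$H=\frac ks\Big(\frac1K-1\Big),\qquad K=1-\frac{(y-\theta)(\theta-x)}{\theta(1-\theta)}=\frac{xy}{\theta}+\frac{(1-x)(1-y)}{1-\theta}. \tag{15}$$

Now fix $s$, and for $z>0$ define

$$L(z)=\frac{s}{\log(1+s/z)}=\int_0^1z^{1-\xi}(z+s)^\xi\,d\xi,$$

$$J(z)=\frac{z(z+s)}{L(z)}=\int_0^1\Big(z+(1-\xi)s-\frac{\xi(1-\xi)s^2}{z+\xi s}\Big)d\xi.$$

Both functions are positive, and the integrals show that both are concave.

Let $\bar x=1-s-x=1-y$. The equation $b_j(x)=b_j(y)$ says that $\theta/L(x)=(1-\theta)/L(\bar x)$. Thus $\theta=L(x)/(L(x)+L(\bar x))$, and (15) becomes

$$K=\{L(x)+L(\bar x)\}\{J(x)+J(\bar x)\}.$$

This expression depends on $j$ only through $x$. Each factor is a positive concave function of $x\in(0,1-s)$, symmetric about $(1-s)/2$. So the product is nondecreasing on $(0,(1-s)/2]$. By (14) and (15), $-g_j'/g_j\ge-g_m'/g_m$. □

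**Proof of Theorem 5.1** The limit in (12) follows from (11). Put

$$T(r)=1-M_{k,r,\lambda}(1,1)=\sum_l\{b_l(r+\lambda)-b_l(r)\}^+.$$

Let $r_j=x_j(\lambda)$ for $1\le j<k$, and let $r_0=0$ and $r_k=1-\lambda$. Write $B_j=\sum_{l\ge j}b_l$. On $[r_{j-1},r_j]$, the difference $b_l(r+\lambda)-b_l(r)$ is nonnegative for $l\ge j$ and nonpositive for $l<j$. Hence on that interval

$$T(r)=B_j(r+\lambda)-B_j(r).$$

Since $B_j'(x)$ is a positive multiple of $x^{j-1}(1-x)^{k-j}$,

$$\frac{B_j'(r+\lambda)}{B_j'(r)}=\Big(1+\frac\lambda r\Big)^{j-1}\Big(1-\frac{\lambda}{1-r}\Big)^{k-j}.$$

This ratio is nonincreasing in $r$. So within $[r_{j-1},r_j]$, the sign of $T'$ can change only from positive to negative, and $T$ is smallest at an endpoint. The ratio also shows that $T$ is nonincreasing on the first interval and nondecreasing on the last.

The minimum of $T$ is therefore one of the numbers $T_j=T(r_j)$, $1\le j<k$. The reflection $r\mapsto1-\lambda-r$ gives $T_{k-j}=T_j$. It remains to show that $T_j\ge T_m$ for $j\le m$.

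The function $B_{j+1}(x)+xb_j(x)$ is the probability of at least $j+1$ successes in $k+1$ trials, so its derivative is $(k+1)b_j(x)$. Consequently,

$$T_j=B_{j+1}(r_j+\lambda)-B_{j+1}(r_j)=(k+1)\int_{r_j}^{r_j+\lambda}b_j(x)\,dx-\lambda g_j(\lambda).$$

The integral of $b_j$ over $[x_j(s),x_j(s)+s]$ has derivative $g_j(s)$ in $s$. It tends to $0$ as $s\to0$, and to $1/(k+1)$ as $s\to1$. It follows that

$$\frac{T_j}{g_j(\lambda)}=(k+1)\int_0^\lambda\frac{g_j(s)}{g_j(\lambda)}\,ds-\lambda,\qquad
\frac{1-T_j}{g_j(\lambda)}=(k+1)\int_\lambda^1\frac{g_j(s)}{g_j(\lambda)}\,ds+\lambda. \tag{16}$$

By Lemma 5.2, $g_j(s)/g_j(\lambda)\ge g_m(s)/g_m(\lambda)$ for $s\le\lambda$, and the reverse inequality holds for $s\ge\lambda$. Dividing the two positive quantities in (16) gives

$$\frac{T_j}{1-T_j}\ge\frac{T_m}{1-T_m}.$$

Hence $T_j\ge T_m$, which proves (12).

If $k=2m$, then $x_m(s)=(1-s)/2$ and $g_m(s)=4^{-m}\binom{2m}{m}(1-s^2)^m$. By (16),

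$$e_{2m}(\lambda)=(2m+1)\int_\lambda^1g_m(s)\,ds+\lambda g_m(\lambda).$$

This vanishes at $\lambda=1$ and has derivative $-2m\,4^{-m}\binom{2m}m(1-\lambda^2)^{m-1}$, which proves (13). □

**Example 5.3** Formulas (12) and (13) give

$$1-e_2(\lambda)=\lambda,\qquad1-e_3(\lambda)=\frac\lambda3\Big(2+\sqrt{4-3\lambda^2}\Big),\qquad1-e_4(\lambda)=\frac{3\lambda-\lambda^3}{2}.$$

Also $e_{14}(1/2)\approx0.0486$, whereas $r=0.22$ shows that $e_{13}(1/2)>0.05$. So 14 observations are necessary and sufficient to guarantee a risk below 5% for every $n$ and every distribution with Lévy concentration $1/2$.

For even $k$, the next theorem improves the upper bound in (11) for every $n$, and it is exact when $n=2$.

**Theorem 5.4** *Let $l=\lfloor k/2\rfloor$ and $l'=k-l$. Then*

$$\varepsilon_{n,k}(\lambda)\le\cos\Big(\frac{\pi}{n+1}\Big)\sqrt{e_{2l}(\lambda)\,e_{2l'}(\lambda)}.$$

The proof passes from a pair of laws $P,Q$ to the pair $P\times Q$, $Q\times P$. A symmetrization of this kind is used by Smirnov [8] to estimate distances between Bernoulli products up to constants.

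**Proof:** By continuity, it suffices to bound $\varepsilon_{n,k}(r,\lambda)$ for $0<r<p<1$. For a binary string $x$, let $P(x)$ and $Q(x)$ be its probabilities under independent trials with success probabilities $p$ and $r$. For $x\in\{0,1\}^l$ and $y\in\{0,1\}^{l'}$, put

$$G(s)=Q\{x:P(x)/Q(x)>s\},\qquad\tilde G(s)=P\{y:Q(y)/P(y)>s\}.$$

For $u,v>0$, the Cauchy–Schwarz inequality in $L^2(0,\infty)$ gives

$$\begin{aligned}
M(u,v)&=\sum_{x,y}Q(x)P(y)\min\Big\{u\frac{P(x)}{Q(x)},\,v\frac{Q(y)}{P(y)}\Big\}\\
&=\int_0^\infty G(s/u)\,\tilde G(s/v)\,ds\ \le\ \sqrt{uv}\,\|G\|_2\|\tilde G\|_2 .
\end{aligned}\tag{17}$$

The same integral identity gives

$$\|G\|_2^2=\sum_{x,x'\in\{0,1\}^l}\min\{P(x)Q(x'),\,Q(x)P(x')\}. \tag{18}$$

We claim that (18) is at most $e_{2l}(\lambda)$. Since $r+(1-p)=1-\lambda$,

$$\delta:=\frac{(1-\lambda)^2}{4}-r(1-p)\ge0.$$

Under both laws in (18), the pairs $(x_i,x_i')$ are independent, and each has equal entries with probability $\eta=(1-\lambda^2)/2+2\delta$. Transform the pairs independently as follows. Keep a pair with unequal entries. Replace a pair with equal entries by each of $(1,0)$ and $(0,1)$ with probability $\delta/\eta$, and by each of $(0,0)$ and $(1,1)$ with probability $(1-\lambda^2)/(4\eta)$.

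Since $p(1-r)=r(1-p)+\lambda$, this turns the two laws into the corresponding laws for $r=(1-\lambda)/2$ and $p=(1+\lambda)/2$. Applying a common Markov kernel to two laws cannot decrease the sum of their pointwise minima. For these symmetric parameters, flipping all bits of $x'$ identifies the sum (18) with $M_{2l,(1-\lambda)/2,\lambda}(1,1)$, which is at most $e_{2l}(\lambda)$. This proves the claim.

Likewise $\|\tilde G\|_2^2\le e_{2l'}(\lambda)$. Finally, the adjacency matrix of a path on $n$ vertices has largest eigenvalue $2\cos(\pi/(n+1))$, so

$$\sum_{i=1}^{n-1}\sqrt{w_iw_{i+1}}\le\cos\Big(\frac\pi{n+1}\Big).$$

Summing (17) over the pairs $(w_i,w_{i+1})$ completes the proof. □

**Corollary 5.5** *If $\mu$ is atomless with Lévy concentration $\lambda$, then for every $m\ge1$,*

$$C^*_{2,2m}(\vec\mu)\ \ge\ \frac12+\frac{m}{4^m}\binom{2m}{m}\int_0^\lambda(1-s^2)^{m-1}\,ds,$$

*and this bound is attained for all $m,d$ and $\lambda$.*

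**Proof:** Theorem 5.4 and (11) give $\varepsilon_{2,2m}(\lambda)=e_{2m}(\lambda)/2$. Now apply Theorem 3.1 and (13), noting that $e_{2m}(\lambda)\to1$ as $\lambda\to0$. □

The case $m=1$ is Theorem 5.3 of [1]. By Theorem 5.1, the symmetric distribution of Example 3.8 attains the bound for every $m$. For $k=1$, on the other hand, the one-sided distributions are extremal. The last example shows that these two shapes do not suffice in general.

**Example 5.6** Let $n=2$, $k=3$ and $\lambda=1/2$. In the symmetric case $r=1/4$, the choice $t_1=2$ in (7) gives $\varepsilon_{2,3}(1/4,1/2)\le5/32$. In the one-sided cases $r=0$ and $r=1/2$, the choices $t_1=1$ and $t_1=3$ give the upper bound $1/8$. But by (11) and Example 5.3,

$$\varepsilon_{2,3}(1/2)\ge\frac{8-\sqrt{13}}{24}>0.18>\frac5{32}.$$

So the worst member of the family is neither symmetric nor one-sided.
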